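# The Worst-Case Price of Rank-Breaking under Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking fits a ranking model from the pairwise comparisons contained in the observed rankings. Azari Soufiani, Parkes and Xia showed that under symmetric noise with full support, a consistent breaking must keep every pair. Their experiments on five alternatives suggested that the resulting estimator is about as accurate as maximum likelihood. We determine how much accuracy can be lost with $m$ alternatives.

We consider location families with i.i.d. noise. The *price of breaking* is the largest ratio, over all ground truths and linear contrasts, of the best large-sample variance attainable from the pooled comparisons to the variance of maximum likelihood. We prove three results. 1) For normal noise the price is $\Theta(\sqrt m/(\log m)^{3/4})$, and breaking into sub-rankings of any fixed size leaves this order unchanged. 2) We find the exact order of the price for every density proportional to $e^{-|x|^\alpha/\alpha}$ with $\alpha>1$. 3) For every symmetric, positive, log-concave density, the price is at least $m^{6-4\sqrt2-o(1)}$ along an infinite sequence of $m$. The exponent $6-4\sqrt2\approx0.343$ is the best possible for this class.

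## 1 Introduction

Consider $n$ agents who rank $m$ alternatives according to a random utility model (RUM). The likelihood of such a model rarely has a closed form. Azari Soufiani, Parkes and Xia [3] avoid it by *breaking* each ranking into pairwise comparisons, pooling the comparisons, and applying the generalized method of moments (GMM). They prove that for symmetric utility densities with full support, only the *full breaking*, which keeps all pairs, is consistent [3, Theorem 5]. For normal noise and $m=5$, they report that the full breaking is about as accurate as an MC-EM computation of the maximum likelihood estimator (MLE), and far faster.

For symmetric noise, then, the only way to improve a method based on a consistent breaking is to process the same comparisons better. One could reweight the moments, change the objective, or use the exact likelihood of the pooled counts. We ask how close to the MLE any such method can come.

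**Our Contributions.** Let $\Lambda_2(m)$ be the worst-case ratio of the optimal asymptotic variance after full breaking to the asymptotic variance of the MLE. The worst case is over ground truths and linear contrasts, and $n\to\infty$ for each fixed $m$. Equivalently, $\Lambda_2(m)$ is the factor by which the number of agents may have to grow to make up for breaking. Let $\Lambda_k(m)$ be the same ratio when rankings are broken into all their sub-rankings of size $k$. For location families with i.i.d. noise, we show the following.

(1) For normal noise and every fixed $k\ge2$,
$$\Lambda_k(m)=\Theta\big(\sqrt m\,/(\log m)^{3/4}\big).$$
The lower bound applies to every estimator that uses only the broken data, and the upper bound is achieved by optimally weighted GMM (Corollary 1).

(2) For noise density proportional to $e^{-|x|^\alpha/\alpha}$ with $\alpha>1$, and fixed $k\geq 2$, the price has order $m^{\kappa}(\log m)^{-1/2-\kappa(1-1/\alpha)}$ for an explicit $\kappa=\kappa_\alpha\in(0,1)$ (Theorem 1). The exponent tends to $1$ as $\alpha\downarrow1$.

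(3) Every symmetric, positive, log-concave density satisfies $\limsup_m\log\Lambda_2(m)/\log m\ge6-4\sqrt2$, and no larger constant holds for the whole class (Theorem 2).

The lower bounds use one strong alternative and $m-1$ equal weaker ones. Pairwise counts record the *average* number of alternatives that beat the strong one. This average is dominated by a few agents who rank it unusually low, so it is much noisier than the fraction of agents who rank it first. For normal noise, the example needs a utility gap of only $O(\sqrt{\log m})$. Most of our work goes into showing that no other ground truth is worse by more than a constant factor.

**Related Work and Comparisons.** Rank-breaking with GMM was introduced for the Plackett-Luce (PL) model in [2]. For PL with bounded parameters and randomly assigned subsets, Hajek, Oh and Xu [7] show that full breaking is minimax optimal up to a logarithm. Khetan and Oh [14] and Han and Xu [9] further analyze the accuracy of breaking under PL. Gumbel noise is not symmetric, so these results concern a different model from ours.

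The closest work is by Zhao and Xia [16]. They extend the characterization in [3] to weighted breakings for a class of symmetric RUMs, and propose a composite likelihood estimator that improves on [3] in experiments with normal noise. With the uniform breaking that they recommend, their estimator is subject to our lower bound. So are estimators built from the first and second moments of the comparison indicators [15], which correspond to $k=4$. Alovisetti, Mussi and Metelli [1] show that full breaking recovers an approximate *order* with worst-case optimal sample complexity, up to logarithms, over log-concave noise. We instead estimate utilities, and compare broken and unbroken data at the same ground truth.

The classical precedent is the two-sample problem. For small shifts, the Wilcoxon statistic has efficiency $3/\pi$ under normal noise [11], and its efficiency can be made arbitrarily small by changing the noise [12]. In our results the noise is fixed, and all linear combinations of the counts are allowed. Our proofs use Hoeffding's decomposition [13] and the invariance of ranks under monotone transformations, which also underlies information bounds in transformation models [5].

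## 2 Preliminaries

Let $\mathcal A=\{a_1,\dots,a_m\}$ be the alternatives, with $m\ge3$, and let $D=(d_1,\dots,d_n)$ be i.i.d. full rankings of $\mathcal A$.

### Random Utility Models

Given $\gamma\in\mathbb R^m$, an agent ranks the alternatives by decreasing $U_i=\gamma_i+X_i$, where the $X_i$ are i.i.d. with density $f$. **Throughout, $f$ is symmetric, log-concave and positive on $\mathbb R$.** Every ranking then has a positive probability that is continuously differentiable in $\gamma$. Adding a constant to all coordinates of $\gamma$ changes nothing. When a normalization is needed, we follow [3] and set $\gamma_m=0$.

Let $X$ have density $f$, and define
$$H(x)=\Pr(X>x),\qquad g=f*f,\qquad p(z)=E\,H(z+X)=\int_z^\infty g,$$
$$\sigma^2(z)=\operatorname{Var}H(z+X),\qquad R(z)=\sigma^2(z)/g(z)^2 .$$
Thus $p(z)$ is the probability of an upset across a utility gap $z\geq 0$. The functions $g$, $\sigma$ and $R$ are even. We use freely that convolutions, distribution functions and survival functions of log-concave densities are log-concave.

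### Fisher Information

Let $\partial_v$ denote the derivative with respect to $\gamma$ in direction $v\in\mathbb R^m$. The Fisher information of one ranking is the quadratic form
$$I(v)=\sum_d\frac{(\partial_v\Pr(d\mid\gamma))^2}{\Pr(d\mid\gamma)}=\sup_T\frac{(\partial_vE\,T)^2}{\operatorname{Var}T},$$
where $T$ ranges over nonconstant functions of the ranking.

## 3 Breakings and Their Price

The *full $k$-breaking* $B_k(D)$ is the multiset of restrictions of $d_1,\dots,d_n$ to all $k$-element subsets of $\mathcal A$. It does not record which restrictions came from the same agent. For $k=2$ it is the full breaking of [3].

Let $\mathcal T_k$ be the linear span of the indicators that a given $k$-subset appears in a given order, and put
$$J_k(v)=\sup_{T\in\mathcal T_k\text{ nonconstant}}\frac{(\partial_vE\,T)^2}{\operatorname{Var}T}.$$
This is a quadratic form, and $J_2\le J_k\le I$. Since $g>0$, we have $J_2(v)>0$ for every nonconstant $v$. We also write $I$ and $J_k$ for the positive definite matrices of these forms on $\{v:v_m=0\}$.

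**Definition 1.** *The price of $k$-breaking is*
$$\Lambda_k(m)=\sup_{\gamma}\ \sup_{v\text{ nonconstant}}\frac{I(v)}{J_k(v)}=\sup_\gamma\ \sup_{c\ne0}\frac{c^TJ_k^{-1}c}{c^TI^{-1}c}.$$

### 3.1 The Statistical Meaning of the Price

On a compact parameter set with the ground truth in its interior, the MLE has asymptotic covariance $I^{-1}$. Optimally weighted GMM on $B_k(D)$ has asymptotic covariance $J_k^{-1}$ [10]. Standard asymptotic theory shows that no other use of the broken data does better.

**Proposition 1.** *Fix $m$, $k$, a ground truth $\gamma^*$, and $c\in\mathbb R^{m-1}$. For any estimators $\hat\gamma_n$ that depend only on $B_k(D)$,*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{\|\gamma-\gamma^*\|\le A/\sqrt n}n\,E_\gamma\big(c^T(\hat\gamma_n-\gamma)\big)^2\ \ge\ c^TJ_k^{-1}c,$$
*where $J_k$ is evaluated at $\gamma^*$. For the loss $\|\hat\gamma_n-\gamma\|^2$, the bound is $\operatorname{tr}J_k^{-1}$.*

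Proofs not given in the main text appear in Appendix A.

## 4 The Exponential-Power Family

Fix $\alpha>1$. Let $V(x)=|x|^\alpha/\alpha$, and let $f_\alpha$ be the density proportional to $e^{-V}$. The normal density is $f_2$. For this family, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $k$. We write
$$L=(\alpha\log m)^{1/\alpha},\qquad\eta=L^{\alpha-1},$$
so that $V(L)=\log m$ and $V'(L)=\eta$. Roughly, $L$ is the largest of $m$ noise terms and $1/\eta$ is the scale of its fluctuations.

Put $\beta=1/(\alpha-1)$ and $K(0)=0$. For $r>0$, let
$$K(r)=\min_{0\le s\le1}\big[rs^\alpha+(1-s)^\alpha\big]=(1+r^{-\beta})^{-1/\beta}.$$
The minimizer is $s_r=1/(1+r^\beta)$, and $K'(r)=s_r^\alpha$. Hence $K$ is strictly increasing and strictly concave. Also $K(r)\le\min(r,1)$.

**Definition 2.** *The exponent $\kappa=\kappa_\alpha$ is the solution of $K(\kappa)=2K(1)-K(2)$.*

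The right side lies strictly between $0$ and $K(1)$, so $0<\kappa<1$. By homogeneity,
$$K(\kappa)\,V(|x|+|y|)\le\kappa V(x)+V(y),\qquad\text{with equality if }|y|=\kappa^\beta|x|.\tag{1}$$

**Proposition 2.** *Let $f=f_\alpha$ and $\mu_r(z)=E\,H(z+X)^r$. For each fixed integer $r\ge1$, uniformly in $z\ge0$,*
$$\mu_r(z)\asymp(1+z)^{1-\alpha/2-r(\alpha-1)}e^{-K(r)V(z)},\qquad-\mu_r'(z)\asymp(1+z)^{\alpha-1}\mu_r(z).\tag{2}$$
*In particular, this estimates $p=\mu_1$ and $g=-\mu_1'$. Moreover,*
$$R(z)\asymp(1+z)^{1-3\alpha/2}e^{K(\kappa)V(z)},\tag{3}$$
$$\int(|x|+|z-x|)^{\alpha-1}f(x)f(z-x)\,dx\lesssim(1+z)^{\alpha-1}g(z).\tag{4}$$

**Example 1.** *For normal noise, $K(r)=r/(1+r)$, so $K(\kappa)=1/3$ and $\kappa=1/2$. Here $R(z)\asymp(1+z)^{-2}e^{z^2/6}$.*

## 5 How Much Does Breaking Lose?

We state four lemmas and then derive the theorems from them. The first lemma gives the lower bounds. The other three give the upper bound, by comparing both $I$ and $J_2$ with one weighted graph Laplacian.

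### 5.1 The Core Lemmas

The *outlier configuration with gap $z$* has $\gamma_1=\dots=\gamma_{m-1}=\gamma_m-z$. Let $e_m$ be the $m$th unit vector.

**Lemma 1.** *In the outlier configuration with gap $z$, the following hold.*

*(a) $J_2(e_m)\le1/R(z)$.*

*(b) Suppose $z=u+y$, where $H(u)=1/(m-1)$ and $H(y/2)<1/12$. Then*
$$I(e_m)\ge\frac{H(y)}{2y^2}\,\log^2\frac1{12H(y/2)}.$$

*(c) If $f=f_\alpha$ and $z$ exceeds a constant depending only on $\alpha$ and $k$, then $J_k(e_m)\lesssim1/R(z)$.*

For an arbitrary ground truth, write $z_{ij}=|\gamma_i-\gamma_j|$.

**Lemma 2.** *For any weights $c_{ij}=c_{ji}\ge0$ and any $v$,*
$$\sum_{i<j}c_{ij}(v_i-v_j)^2\le(2\Gamma_1+\Gamma_2)\,J_2(v),$$
*where $\Gamma_1=\max_i\sum_{j\ne i}c_{ij}R(z_{ij})$ and $\Gamma_2=\max_{i\ne j}c_{ij}\,p(z_{ij})/g(z_{ij})^2$.*

We now choose weights for $f=f_\alpha$. They measure how often $a_j$ is among the nearest neighbors of $a_i$ in utility. Let $\ell=C_0L$, where $C_0\ge1$ depends only on $\alpha$ and is fixed in the proof of Theorem 1. Define
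$$M=\max(\ell,|X_1|,\dots,|X_m|),\qquad w_M(s)=\exp\big(-2|s|(M+|s|)^{\alpha-1}\big),$$
$$\pi_{ij}=\frac{w_M(U_i-U_j)}{\sum_{j'=1}^mw_M(U_i-U_{j'})},\qquad c_{ij}=E\big[M^{2\alpha-2}(\pi_{ij}+\pi_{ji})\big].\tag{5}$$
The denominator includes the term $j'=i$, which equals $1$.

**Lemma 3.** *For $f=f_\alpha$ and the weights (5), $I(v)\lesssim\sum_{i<j}c_{ij}(v_i-v_j)^2$.*

**Lemma 4.** *Let $f=f_\alpha$ and $\rho(t)=\sum_{j=1}^mf(t-\gamma_j)$. Uniformly in $\gamma$ and $i\ne j$, the weights (5) satisfy*

*(a) $c_{ij}\lesssim(L+z_{ij})^{\alpha-1}g(z_{ij})$;*

*(b) $\displaystyle c_{ij}\lesssim\eta^2\int\frac{f(t-\gamma_i)f(t-\gamma_j)}{\eta+\rho(t)}\,dt+m^{1-C_0^\alpha+o(1)}$.*

### 5.2 Results for Symmetric Location Families

**Theorem 1.** *Let $f=f_\alpha$ with $\alpha>1$, and fix $k\ge2$. As $m\to\infty$,*
$$\Lambda_k(m)\asymp m^\kappa(\log m)^{-1/2-\kappa(1-1/\alpha)}.$$

*Proof.* The claimed order is that of $\lambda=L^{-\alpha/2}(m/\eta)^\kappa$.

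**Lower bound.** Let $H(u)=1/(m-1)$. Since $H(x)\asymp x^{1-\alpha}e^{-V(x)}$ for $x\geq 1$, we have $u\asymp L$ and $e^{V(u)}\asymp m/\eta$. Take the outlier configuration with gap $z=u+y$, where $y=\kappa^\beta u$. Lemma 1(b) gives
$$I(e_m)\gtrsim y^{2\alpha-2}H(y)\asymp\eta\,e^{-V(y)}.$$
By Lemma 1(c), estimate (3) and the equality case of (1),
$$\frac{I(e_m)}{J_k(e_m)}\gtrsim\eta\,e^{-V(y)}\cdot L^{1-3\alpha/2}e^{\kappa V(u)+V(y)}\asymp\lambda.$$

**Upper bound.** Since $J_k\ge J_2$, Lemmas 2 and 3 reduce the claim to $\Gamma_1,\Gamma_2\lesssim\lambda$ for the weights (5). By Lemma 4(a) and (2),
$$\Gamma_2\lesssim\sup_{z\ge0}\Big(\frac{L+z}{1+z}\Big)^{\alpha-1}=\eta=o(\lambda).$$
To bound $\Gamma_1$, let $\theta=(K(1)-K(\kappa))/2>0$. Choose $C_1\ge1$ with $\theta C_1^\alpha\ge1$, and set $C_0^\alpha=C_1^\alpha+3$. Fix $i$, and split $\sum_jc_{ij}R(z_{ij})$ into three parts.

**Case 1: $z_{ij}>C_1L$.** Lemma 4(a), (2) and (3) give $c_{ij}R(z_{ij})\lesssim e^{-\theta V(z_{ij})}\le1/m$. These terms sum to $O(1)$.

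For the remaining terms we use Lemma 4(b). They have $R(z_{ij})\lesssim m^{C_1^\alpha}$, so the remainder in that lemma contributes $m^{2-C_0^\alpha+C_1^\alpha+o(1)}=o(1)$ in total. Only the integral needs to be considered.

**Case 2: $z_{ij}<L/2$.** Here $R(z_{ij})\lesssim m^{\kappa/2^\alpha}$, because $K(\kappa)\le\kappa$. The integrals sum over $j$ to at most $1$. The contribution is $O(\eta^2m^{\kappa/2^\alpha})=o(\lambda)$.

**Case 3: $L/2\le z_{ij}\le C_1L$.** Since $z_{ij}\le|t-\gamma_j|+|t-\gamma_i|$, (1) and (3) give
$$f(t-\gamma_i)f(t-\gamma_j)R(z_{ij})\lesssim L^{1-3\alpha/2}f(t-\gamma_j)^{1-\kappa}.$$
Partition these $j$ into $O(1)$ groups so that the means in each group lie in an interval of length $L/4$. For a group $G$, we claim that
$$\int\frac{\sum_{j\in G}f(t-\gamma_j)^{1-\kappa}}{\eta+\rho(t)}\,dt\lesssim m^\kappa\eta^{-1-\kappa}.\tag{6}$$

If $t$ is within $L/4$ of the group's interval, then $|t-\gamma_j|\le L/2$, so $f(t-\gamma_j)^{-\kappa}\lesssim m^{\kappa/2^\alpha}$ for all $j\in G$. Such $t$ contribute $O(Lm^{\kappa/2^\alpha})$, which is negligible.

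On each of the two remaining half-lines, $\rho_G(t)=\sum_{j\in G}f(t-\gamma_j)$ is monotone and $|\rho_G'|\ge(L/4)^{\alpha-1}\rho_G$. By Hölder's inequality, the integrand is at most $m^\kappa\rho_G^{1-\kappa}/(\eta+\rho_G)$. Substituting $x=\rho_G(t)$ bounds the integral by a constant times
$$\frac{m^\kappa}\eta\int_0^\infty\frac{x^{-\kappa}}{\eta+x}\,dx\asymp m^\kappa\eta^{-1-\kappa}.$$
This proves (6). Case 3 therefore contributes $O(\eta^2L^{1-3\alpha/2}m^\kappa\eta^{-1-\kappa})=O(\lambda)$. □

**Corollary 1.** *For normal noise and fixed $k\ge2$, $\Lambda_k(m)\asymp\sqrt m/(\log m)^{3/4}$. Under the normalization $\gamma_m=0$, the worst-case ratio of asymptotic mean squared errors, $\sup_\gamma\operatorname{tr}J_k^{-1}/\operatorname{tr}I^{-1}$, has the same order.*

*Proof.* The first claim is Theorem 1 with $\alpha=2$. The trace ratio is at most $\Lambda_k(m)$ by Definition 1.

For the reverse bound, take the configuration used in Theorem 1 and put $N=m-1$. Both matrices are invariant under permutations of the $N$ free coordinates. The all-ones vector is therefore an eigenvector of each, with eigenvalues $I(e_m)/N$ and $J_k(e_m)/N$.

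For $v$ orthogonal to this vector, apply Lemma 2 with $c_{ij}=1/N$ when $i,j\le N$, and $c_{ij}=0$ otherwise. It gives $I(v)\ge J_2(v)\gtrsim\|v\|^2$. Also $I(e_m)\le1$, the information in $U_m$ itself. Hence $\operatorname{tr}I^{-1}\lesssim N/I(e_m)$, while $\operatorname{tr}J_k^{-1}\ge N/J_k(e_m)$. □

**Example 2.** *For normal noise, the gap in the construction is $z\sim\frac32\sqrt{2\log m}$. Consider estimating $\gamma_m$ minus the average of the other means. The MLE has asymptotic variance at most $m^{1/4+o(1)}/n$. After breaking, the optimal asymptotic variance is at least $m^{3/4-o(1)}/n$.*

The last theorem shows that polynomial loss does not depend on regular tails. Its proof finds points at which the tail is well behaved, in the spirit of Pólya's peak argument.

**Theorem 2.** *For every symmetric, positive, log-concave density $f$,*
$$\limsup_{m\to\infty}\frac{\log\Lambda_2(m)}{\log m}\ge6-4\sqrt2.$$
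*The infimum of the left side over all such $f$ equals $6-4\sqrt2$.*

*Proof.* Constants in this proof may depend on $f$. The function $W=-\log H$ is positive, increasing and convex. It satisfies $W(x)\ge2f(0)x$ for $x\ge0$, and it tends to $0$ at least exponentially fast as $x\to-\infty$.

**Choosing the gap.** Fix $\varepsilon\in(0,1)$. For $C\ge1$, the function $\Phi_C(x)=x+CW(x)^{-\varepsilon}$ tends to $+\infty$ at both ends. Let $b$ be a minimizer, and put $\omega=W(b)$. For any $x\le x_0$,
$$\Phi_C(x)-\Phi_C(x_0+1)\ge\min\Phi_1-\Phi_1(x_0+1)+(C-1)\big(W(x_0)^{-\varepsilon}-W(x_0+1)^{-\varepsilon}\big).$$
For fixed $x_0$, the right side is positive when $C$ is large. Hence $b,\omega\to\infty$ as $C\to\infty$. All $o(1)$ terms below refer to this limit. We use the outlier configuration with gap $2b$.

Stationarity gives $W'(b)=\omega^{1+\varepsilon}/(C\varepsilon)$, so $f(b)\le\omega^2e^{-\omega}$ for large $C$. Minimality gives $\Phi_C(b+s)+\Phi_C(b-s)\ge2\Phi_C(b)$. Thus, for $r\ge1$,
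$$W(b+s)=r\omega\quad\Longrightarrow\quad W(b-s)\le\psi_\varepsilon(r)\,\omega,\qquad\psi_\varepsilon(r)=(2-r^{-\varepsilon})^{-1/\varepsilon}.\tag{7}$$
Note that $\psi_\varepsilon(r)\le1$, and $\psi_\varepsilon(r)\to1/r$ as $\varepsilon\downarrow0$.

**The broken data.** Split $g(2b)=\int f(b+s)f(b-s)\,ds$ at $|s|=b$. Log-concavity and $b\lesssim\omega$ give
$$g(2b)\le2bf(b)^2+f(2b)\le\big(2b+1/f(0)\big)f(b)^2\le e^{-(2-o(1))\omega}.$$
Since $g/p$ is nondecreasing, also $p(2b)\lesssim g(2b)$.

Choose $s$ with $W(b+s)=\sqrt2\,\omega$. Restricting to the event $X\le-b-s$ and using (7),
$$E\,H(2b+X)^2\ge H(b-s)^2H(b+s)\ge e^{-(2\psi_\varepsilon(\sqrt2)+\sqrt2)\omega}.$$
This dominates $p(2b)^2$, because $2+\sqrt2<4$. Therefore
$$R(2b)\ge e^{(4-2\psi_\varepsilon(\sqrt2)-\sqrt2-o(1))\omega}.\tag{8}$$

**The full rankings.** Put $r=1/(2-\sqrt2)\in(1,2)$ and $m=\lceil e^{r\omega}\rceil+1$. Let $u=b+s'$ satisfy $H(u)=1/(m-1)$, so that $W(u)=(r+o(1))\omega$. Convexity gives $W(u)-\omega\ge s'(\omega-W(0))/b$, whence $s'\le(r-1+o(1))b$. Thus $y=2b-u=b-s'$ tends to infinity. Lemma 1(b), the bound $W(y/2)\ge f(0)y$ and (7) give
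$$I(e_m)\gtrsim H(y)\ge e^{-(\psi_\varepsilon(r)+o(1))\omega}.$$
Together with (8) and Lemma 1(a), this yields
$$\limsup_{m\to\infty}\frac{\log\Lambda_2(m)}{\log m}\ge\frac{4-2\psi_\varepsilon(\sqrt2)-\sqrt2-\psi_\varepsilon(r)}r.$$
As $\varepsilon\downarrow0$, the right side tends to $(2-\sqrt2)^2=6-4\sqrt2$.

**Sharpness.** By Theorem 1, the limit for $f_\alpha$ is $\kappa_\alpha$. As $\alpha\to\infty$ we have $\beta\to0$, and for each $x>0$,
$$\frac{K(x)}{K(1)}=\Big(\frac{1+x^{-\beta}}2\Big)^{-1/\beta}\longrightarrow\sqrt x.$$
These functions are increasing, and $K(\kappa_\alpha)/K(1)=2-K(2)/K(1)\to2-\sqrt2$. Hence $\kappa_\alpha\to(2-\sqrt2)^2$. □

**Remark:** At the other end of the family, $\kappa_\alpha\ge K(\kappa_\alpha)\ge2^{2-\alpha}-1$, which tends to $1$ as $\alpha\downarrow1$. The price can thus be nearly linear in $m$.

Our bounds concern the worst ground truth for large $m$, so they do not conflict with the experiments in [3]. The mean squared error statement in Corollary 1 uses the outlier as the reference alternative, whereas $\Lambda_k$ does not depend on the normalization. The lower bounds do not cover methods that select comparisons by their positions and then correct the resulting bias.

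## 6 Future Work

We do not know how fast $k$ must grow with $m$ for the price to stay bounded, or whether Theorem 2 holds with $\liminf$ in place of $\limsup$. It would also be useful to have finite-sample versions of the bounds, and the exact price for asymmetric or non-identical noise.

## A Proofs

### Proof of Proposition 1

Take the vector of indicators that spans $\mathcal T_k$ and subtract its value at one fixed ranking. Express the result in a basis of the lattice generated by its values. This gives a statistic $Y(d)\in\mathbb Z^q$ whose differences generate $\mathbb Z^q$. Observing $B_k(D)$ is equivalent to observing $S_n=\sum_{t\le n}Y(d_t)$.

Let $Y$ have mean $\nu(\gamma)$ and covariance $\Sigma(\gamma)$, which is nonsingular. Let $\dot\nu$ be the Jacobian of the mean. The coordinates of $Y$ and the constants span $\mathcal T_k$, so $J_k=\dot\nu^T\Sigma^{-1}\dot\nu$.

The lattice local limit theorem [4, §22] states that
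$$\sup_{s\in\mathbb Z^q}\Big|n^{q/2}\Pr(S_n=s)-\phi_\Sigma\Big(\frac{s-n\nu}{\sqrt n}\Big)\Big|\to0,$$
where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Its proof by Fourier inversion is uniform over compact sets of $\gamma$, because the support is fixed and finite and the probabilities are bounded away from zero.

Put $\zeta_n=(S_n-n\nu(\gamma^*))/\sqrt n$, which converges in law to $N(0,\Sigma)$ under $\gamma^*$. The log-likelihood ratio of $S_n$ at $\gamma^*+h/\sqrt n$ against $\gamma^*$ is
$$\log\frac{\phi_\Sigma(\zeta_n-\dot\nu h)}{\phi_\Sigma(\zeta_n)}+o_P(1)=h^T\dot\nu^T\Sigma^{-1}\zeta_n-\tfrac12h^TJ_kh+o_P(1).$$
The experiment is thus locally asymptotically normal with information $J_k$. By the local asymptotic minimax theorem [8], its local minimax risk for a quadratic loss is at least the expected loss of an $N(0,J_k^{-1})$ vector. □

### Proof of Proposition 2

By continuity and positivity, it suffices to consider large $z$. We have
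$$\mu_r(z)=\int H(x)^rf(z-x)\,dx,\qquad-\mu_r'(z)=r\int H(x)^{r-1}f(x)f(z-x)\,dx.$$
Substitute $x=zs$. Both integrands are at most a constant times $e^{-V(z)\varphi(s)}$, where $\varphi(s)=r\max(s,0)^\alpha+|1-s|^\alpha$. This convex function has its unique minimum $K(r)$ at $s_r\in(0,1)$, and $\varphi''(s_r)>0$. The integral outside a fixed small neighborhood of $s_r$ is therefore exponentially negligible.

Inside that neighborhood, $H(zs)\asymp z^{1-\alpha}e^{-V(zs)}$. Laplace's method [6] gives a peak of width $z^{-\alpha/2}$ in $s$, or $z^{1-\alpha/2}$ in $x$. This proves (2). The same argument with the extra factor $z^{\alpha-1}(|s|+|1-s|)^{\alpha-1}$ proves (4).

Finally, $2K(1)>K(2)$ gives $\sigma^2=\mu_2-\mu_1^2\asymp\mu_2$. Dividing by $g^2$ gives (3). □

### Proof of Lemma 1

Translate so that $\gamma_m=z$ and the other $N=m-1$ means are $0$.

(a) Any $T\in\mathcal T_2$ is a constant plus $\sum_{i<j}t_{ij}\mathbf 1\{U_i>U_j\}$. With $\tau=\sum_{i<m}t_{im}$, we have $E[T\mid U_m]=\text{const}+\tau H(U_m)$. Hence $\partial_{e_m}ET=-\tau g(z)$ and $\operatorname{Var}T\ge\tau^2\sigma^2(z)$.

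(b) The maximum $Z=\max_{j\le N}X_j$ has the log-concave density $Nf(1-H)^{N-1}$. So $q(t)=\Pr(Z-X_m>t)$ is log-concave. Since $\Pr(Z>u)=1-(1-1/N)^N\ge1/2$,
$$q(u)\ge1/4,\qquad q(z)\ge H(y)/2.$$
As $u\ge0$ and $H$ is log-concave, $\Pr(Z>u+t)\le H(u+t)/H(u)\le2H(t)$ for $t\ge0$. Therefore
$$q(z)\le\Pr(Z>u+y/2)+\Pr(-X_m>y/2)\le3H(y/2).$$
By convexity of $-\log q$,
$$-\frac{q'(z)}{q(z)}\ge\frac1y\log\frac{q(u)}{q(z)}\ge\frac1y\log\frac1{12H(y/2)}.$$
The indicator that $a_m$ is not ranked first has mean $q(z)$ and variance at most $q(z)$. Thus $I(e_m)\ge q'(z)^2/q(z)$, which gives the claim.

(c) Condition on $U_m$. The probability that $r$ specified alternatives lie above $a_m$ and $s$ others lie below it, each group in a specified order, is $H(U_m)^r(1-H(U_m))^s/(r!\,s!)$. So for $T\in\mathcal T_k$, $E[T\mid U_m]$ is a polynomial in $H(U_m)$ of degree less than $k$, with coefficients that do not depend on $z$. At the given $z$, and with $\mu_0=1$, write
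$$E[T\mid U_m]-ET=\sum_{r=0}^{k-1}\theta_r\frac{H(U_m)^r}{\sqrt{\mu_{2r}(z)}}.$$
The normalized powers have Gram matrix $\mu_{r+s}/\sqrt{\mu_{2r}\mu_{2s}}$. By (2) and the strict concavity of $K$, this tends to the identity as $z\to\infty$. Hence $\operatorname{Var}T\ge\frac12\sum_r\theta_r^2$ for large $z$.

Also $\partial_{e_m}ET=\sum_{r\ge1}\theta_r\mu_r'(z)/\sqrt{\mu_{2r}(z)}$. By Cauchy–Schwarz,
$$J_k(e_m)\le2\sum_{r=1}^{k-1}\frac{\mu_r'(z)^2}{\mu_{2r}(z)}.$$
By (2), the $r$th term is $\exp(-(2K(r)-K(2r)+o(1))V(z))$. The function $2K(r)-K(2r)$ is strictly increasing, because $K'(r)>K'(2r)$. So the first term dominates, and it equals $g(z)^2/\mu_2(z)\le1/R(z)$. □

### Proof of Lemma 2

Let $Q=\sum_{i<j}c_{ij}(v_i-v_j)^2$, and assume $Q>0$. Put
$$Y_{ij}=\mathbf 1\{U_i>U_j\},\qquad t_{ij}=\frac{c_{ij}(v_i-v_j)}{g(z_{ij})},\qquad T=\sum_{i<j}t_{ij}Y_{ij}.$$
The coefficients are held fixed when we differentiate. Since $\partial_vEY_{ij}=g(z_{ij})(v_i-v_j)$, we have $\partial_vET=Q$.

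Hoeffding's decomposition writes $Y_{ij}-EY_{ij}$ as a centered function of $U_i$, plus a centered function of $U_j$, plus a residual. By symmetry of $f$, each of the first two terms has variance $\sigma^2(z_{ij})$. The residual has mean zero given either variable, and its variance is at most $\operatorname{Var}Y_{ij}\le p(z_{ij})$. Residuals are orthogonal to one another and to all one-variable terms. Thus
$$\operatorname{Var}T\le\sum_i\Big(\sum_{j\ne i}|t_{ij}|\sigma(z_{ij})\Big)^2+\sum_{i<j}t_{ij}^2\,p(z_{ij}).$$
By Cauchy–Schwarz, the $i$th square is at most $\big(\sum_jc_{ij}(v_i-v_j)^2\big)\big(\sum_jc_{ij}R(z_{ij})\big)$. So the first sum is at most $2\Gamma_1Q$. The second is at most $\Gamma_2Q$. Therefore $J_2(v)\ge Q^2/\operatorname{Var}T\ge Q/(2\Gamma_1+\Gamma_2)$. □

### Proof of Lemma 3

The idea is to subtract from the shift $v$ a motion of the utilities that never changes their order.

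Let $h:\mathbb R^m\to\mathbb R^m$ be bounded and locally Lipschitz, with polynomially bounded gradient. Viewing $h$ as a function of $X=(X_1,\dots,X_m)$, define
$$\delta h=\sum_i\big(h_iV'(X_i)-\partial_ih_i\big).$$
If $F$ is the joint density of $X$, then $F\,\delta h=-\operatorname{div}(Fh)$.

For smooth compactly supported $h$, integration by parts gives $E[\varphi\,\delta h]=E[h\cdot\nabla\varphi]$. Also $\partial_i\delta h=V''(X_i)h_i+\delta(\partial_ih)$. Applying the first identity twice,
$$E(\delta h)^2=E\Big[\sum_iV''(X_i)h_i^2+\sum_{i,j}\partial_ih_j\,\partial_jh_i\Big]\le\sum_iE\big[V''(X_i)h_i^2+\|\nabla h_i\|^2\big].\tag{9}$$
This extends to all the fields above by truncation and mollification, since $V'$ is locally absolutely continuous and $EV''(X_i)<\infty$.

Define $b_i=\sum_j\pi_{ij}v_j$ and $h=v-b$. Let $\Delta_i=\sum_j\pi_{ij}(v_i-v_j)^2$. Then
$$h_i^2+\sum_j\pi_{ij}(v_j-b_i)^2=\Delta_i.\tag{10}$$
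Put $s_{ij}=U_i-U_j$. Since $M$ is $1$-Lipschitz, $\|\nabla\log w_M(s_{ij})\|\lesssim(M+|s_{ij}|)^{\alpha-1}$ almost everywhere. Separating the terms with $|s_{ij}|\le M$ from the rest,
$$\sum_j\pi_{ij}(M+|s_{ij}|)^{2\alpha-2}\le(2M)^{2\alpha-2}+m\sup_{s\ge L}(2s)^{2\alpha-2}e^{-2s^\alpha}\lesssim M^{2\alpha-2}.$$
Now $\nabla b_i=\sum_j\pi_{ij}(v_j-b_i)\nabla\log w_M(s_{ij})$. By Cauchy–Schwarz and (10),
$$\|\nabla h_i\|^2\lesssim M^{2\alpha-2}\Delta_i.\tag{11}$$
In particular, (9) applies to $h$.

If $U_i=U_j$, then rows $i$ and $j$ of $\pi$ agree, so $b_i=b_j$. Thus $b$ is tangent to every face of the region that produces a given ranking $d$. The divergence theorem gives $E[\delta b\mid d]=0$.

The score of the utilities in direction $v$ is $\delta v=\sum_iv_iV'(X_i)$, so the score of the ranking is $E[\delta v\mid d]=E[\delta h\mid d]$. Hence $I(v)\le E(\delta h)^2$.

It remains to bound the $V''$ term in (9). If $\alpha\ge2$, then $V''(X_i)\lesssim M^{2\alpha-2}$. If $\alpha<2$, then $V''\le1$ outside $[-1,1]$ and $\int_{-1}^1V''=2$. With the other coordinates fixed,
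$$\sup_{[-1,1]}h_i^2\lesssim\int_{-1}^1\big(h_i^2+(\partial_ih_i)^2\big)\,dx_i.$$
Since $f\asymp1$ on $[-1,1]$, we get $E[V''(X_i)h_i^2]\lesssim E[h_i^2+\|\nabla h_i\|^2]$.

In both cases, (9)–(11) give
$$I(v)\lesssim\sum_iE[M^{2\alpha-2}\Delta_i]=\sum_{i<j}c_{ij}(v_i-v_j)^2.\qquad\square$$

### Proof of Lemma 4

Both bounds are symmetric in $i$ and $j$, so it suffices to bound $E[M^{2\alpha-2}\pi_{ij}]$. If $|y+s|\le A$, the mean value theorem gives $|V(y+s)-V(y)|\le|s|(A+|s|)^{\alpha-1}$. Consequently,
$$f(y+s)\,w_A(s)\le f(y)\,e^{-|s|(A+|s|)^{\alpha-1}}\qquad\text{whenever }|y+s|\le A.\tag{12}$$

(a) Let $M_0=\max(\ell,|X_i|,|X_j|)$ and $M'=\max_{j'\ne i,j}|X_{j'}|$. Then $M\le M_0+M'$ and $\pi_{ij}\le w_{M_0}(U_i-U_j)$. The variable $M'$ is independent of $(X_i,X_j)$, and a union bound gives $E(M')^{2\alpha-2}\lesssim L^{2\alpha-2}$. Hence
$$E[M^{2\alpha-2}\pi_{ij}]\lesssim E[M_0^{2\alpha-2}w_{M_0}(U_i-U_j)].$$
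Write $U_i=t$ and $U_j=t+s$. Put $x=t-\gamma_i$, $y=t-\gamma_j$ and $M_1=\max(\ell,|x|,|y|)$, so that $|M_0-M_1|\le|s|$. By (12) with $A=M_0$, the last expectation is at most
$$\iint f(x)f(y)(M_1+|s|)^{2\alpha-2}e^{-|s|M_1^{\alpha-1}}\,ds\,dt\lesssim\int M_1^{\alpha-1}f(x)f(y)\,dt.$$
By (4), this is $O((L+z_{ij})^{\alpha-1}g(z_{ij}))$.

(b) The event $M>\ell$ contributes at most
$$m\,E\big[|X_1|^{2\alpha-2};\,|X_1|>\ell\big]=m^{1-C_0^\alpha+o(1)}.$$
On the event $M=\ell$, we have $M^{2\alpha-2}\asymp\eta^2$ and
$$\pi_{ij}\le\frac{\mathbf 1\{|X_j|\le\ell\}\,w_\ell(U_i-U_j)}{1+S},\qquad S=\sum_{j'\ne i,j}w_\ell(U_i-U_{j'}).$$
We bound the expectation of this fraction without restricting to $M=\ell$. Given $U_i=t$, its numerator and denominator are independent. The remaining expectations are conditional on $U_i=t$.

By (12) with $A=\ell$, the numerator has mean at most $2f(t-\gamma_j)/\eta$.

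For the denominator, suppose $|t-\gamma_{j'}|\le L$ and $|s|\le1/\eta$. Then $w_\ell(s)\gtrsim1$ and $f(t-\gamma_{j'}+s)\gtrsim f(t-\gamma_{j'})$. So the corresponding term of $S$ has mean $\gtrsim f(t-\gamma_{j'})/\eta$. All other indices, including $i$ and $j$, contribute at most $mf(L)+2f(0)=3f(0)$ to $\rho(t)$. Therefore
$$1+ES\gtrsim(\eta+\rho(t))/\eta.$$
The terms of $S$ are independent and lie in $[0,1]$, and $x^w\le1-(1-x)w$ for $x,w\in(0,1]$. It follows that
$$E\frac1{1+S}=\int_0^1E\,x^S\,dx\le\int_0^1e^{-(1-x)ES}\,dx\le\frac2{1+ES}.$$
The fraction thus has conditional mean $O\big(f(t-\gamma_j)/(\eta+\rho(t))\big)$. Integrating against the density $f(t-\gamma_i)$ of $U_i$ and multiplying by $\eta^2$ proves the claim. □
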